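# IDEAL Inference on Conditional Quantiles of Markov Processes without Stationarity, Mixing or Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional IDEAL confidence interval of Kaplan (2012), designed for iid data, when the $d$-dimensional regressor is a time-homogeneous Markov process that may respond to past outcomes. We impose ratio and smoothness bounds on transitions into and out of a neighborhood of the point of interest, but no stationarity, mixing or recurrence condition. The unmodified two-sided interval then has coverage probability error at most a constant times $E[(N_n+1)^{-1}+h^2+N_nh^4]$, where $h$ is the bandwidth and $N_n$ is the effective sample size. This is the iid order. The bound holds at every sample size, with a constant that does not depend on the persistence of the process.

For a process started in the neighborhood, a feasible, slightly randomized bandwidth gives error $O(\nu_n^{-2/(2+d)})$, where $\nu_n$ is the expected number of visits to the neighborhood. This is the iid rate $n^{-2/(2+d)}$ under positive recurrence, however slow the mixing, and it is $n^{-1/3}$ for a centered scalar random walk with finite variance. The assumptions cover predictive regressions whose innovations have a Lipschitz log density. With a fixed bandwidth, Gaussian innovations cost at most a factor $\log n$. Without time homogeneity, coverage can be arbitrarily close to zero.

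## 1 Introduction

Many questions about conditional quantiles concern time series. Examples are the lower tail of stock returns given the dividend yield, or of output growth given an interest rate spread. Such regressors are persistent, and the data rarely reveal whether they are stationary. They also tend to move with the previous period's outcome shock. In linear models, these two features together invalidate the usual tests (Cavanagh et al., 1995; Lee, 2016).

For iid data, Kaplan (2012) and Goldman and Kaplan (2017) give a simple nonparametric method. It keeps the $N_n$ observations whose regressor is within $h$ of the point of interest and applies the interpolated order statistic interval of Hutson (1999). Its two-sided coverage error has order $N_n^{-1}+N_nh^4$, which is $n^{-2/(2+d)}$ at the best bandwidth. Kaplan (2012, §6) asks for an extension to dependent observations.

We show that the same interval has the same order of error for time-homogeneous Markov processes whose transitions are regular near the point of interest, in the sense of §3. Transitions that neither start nor end near that point are otherwise unrestricted. One bound therefore covers stationary, unit root, null recurrent and explosive dynamics, including sequences of models that move between these cases. The bound is small whenever the effective sample is large and the bandwidth and smoothing bias are small.

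The difficulty is that the process chooses the effective sample size after seeing the outcomes. In general, optional stopping of this kind can destroy coverage. For a random walk, $N_n$ does not concentrate around its mean, and return times have infinite expectation, so expansions based on moments of return times are unavailable.

Our strategy is to cut the path into independent blocks and ask what happens when one block is deleted. Everything after it moves earlier, and new observations enter at the end of the sample. By time homogeneity, the average number of new visits to the neighborhood is bounded, whatever the distribution of block lengths. Only a fraction of order $h^d$ of these visits falls in the window. A martingale identity then removes their leading effect on coverage. Feedback thus contributes only $h^dN_n^{-1/2}+h^{d+1}$, which is no larger than the iid error.

Past research on this problem is mainly first-order. Robinson (1983) shows that kernel estimators have their iid limit laws under mixing, and Fan and Liu (2016) give first-order theory for direct conditional quantile intervals. Karlsen and Tjøstheim (2001) treat null recurrent chains whose return times have regularly varying tails. Wang and Phillips (2009) treat integrated regressors. Closest to our aim, Duffy (2020) proves that kernel tests about a conditional mean have correct asymptotic size uniformly over an autoregressive root. Higher-order theory for Markov chains, such as Bertail and Clémençon (2004), assumes moments of return times. We know of no earlier high-order coverage bound for nonparametric regression that is uniform over persistence.

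The proofs borrow several tools. These are chain splitting (Athreya and Ney, 1978; Nummelin, 1978) in the retrospective form of Mykland et al. (1995), the binomial Stein equation (Ehm, 1991), mixtures of likelihood ratios (Robbins, 1970), and the truncated-mean renewal bound (Erickson, 1973).

Section 2 reviews the interval, and Section 3 gives the assumptions. Section 4 contains the main results, and Section 5 contains examples. We write $\phi$ for the standard normal density, $z_a$ for its $a$-quantile, and $\|\cdot\|$ for the max-norm. Unless stated otherwise, constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the quantile $p$, the nominal level, $d$, and the constant $K$ of §3. We abbreviate confidence interval (CI), coverage probability (CP), and coverage probability error (CPE). All proofs are in the appendix.

## 2 Fractional order statistics and sign counts

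Fix $p,a\in(0,1)$. For a sample size $k\ge0$, let $\rho_k\in(0,k+1)$ solve
$$P\big(\beta(\rho_k,k+1-\rho_k)\le p\big)=a,$$
where $\beta(\cdot,\cdot)$ is a beta random variable. Put $c_k=\lfloor\rho_k\rfloor$ and $\epsilon_k=\rho_k-c_k$. In terms of the order statistics $Y_{k:j}$, the endpoint of Hutson (1999) is
$$\hat Q_a=(1-\epsilon_k)Y_{k:c_k}+\epsilon_kY_{k:c_k+1}. \tag{1}$$
It is meant to fall below the $p$-quantile with probability $a$. The two-sided CI is $(\hat Q_{1-\alpha/2},\hat Q_{\alpha/2})$. The order statistics in (1) exist for all but finitely many $k$. For the remaining $k$, any convention may be used.

Suppose $s$ observations lie below the quantile. The endpoint is below the quantile if $s>c_k$ and above it if $s<c_k$. At $s=c_k$, interpolation acts approximately like a coin toss. This suggests the definitions
$$T_k(s)=1\{s>c_k\}+(1-\epsilon_k)1\{s=c_k\},\qquad A_k(v)=E\,T_k\big(\mathrm{Bin}(k,v)\big).$$
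The next lemma collects the binomial facts behind the iid rates of Goldman and Kaplan (2017), in the form that we need.

**Lemma 1.** *Uniformly over $k\ge0$ and $|\delta|\le\min\{p,1-p\}/2$:*

*(i) $\rho_k=kp+z_{1-a}\sqrt{kp(1-p)}+O(1)$.*

*(ii) $A_k(p)=a+O((k+1)^{-1})$.*

*(iii) $A_k(p+\delta)=A_k(p)+\delta\,\phi(z_{1-a})\sqrt{k/[p(1-p)]}+O(|\delta|+k\delta^2)$.*

*(iv) If $k\delta^2\le1$, then $|A_{k+1}(p+\delta)-A_k(p+\delta)|\lesssim(k+1)^{-1}$.*

The linear term in (iii) is the same for $a$ and $1-a$. It therefore cancels in two-sided inference.

## 3 Setup

We observe $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ for $t=1,\dots,n$. The initial state $X_0$ is arbitrary. Let $F(y;x)=P(Y_t\le y\mid X_t=x)$. The point of interest is $x_0=0$, and the target $\xi_p$ satisfies $F(\xi_p;0)=p$.

The assumptions concern a cube around the origin, which we rescale to be $B=[-1,1]^d$, and an interval $I=[\xi_p-\eta,\xi_p+\eta]$ with $\eta>0$. Partition the real line into
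$$I_1=(-\infty,\xi_p-\eta),\quad I_2=[\xi_p-\eta,\xi_p],\quad I_3=(\xi_p,\xi_p+\eta],\quad I_4=(\xi_p+\eta,\infty).$$

**Definition 1** (visits and effective sample). A *visit* is a time $t\ge1$ with $X_t\in B$. It is *central* if $Y_t\in I$. Let $V_t$ be the number of visits up to time $t$. For $h\in(0,1/2]$, let $C_h=[-h,h]^d$. Let $N_t$ count the visits up to time $t$ that lie in $C_h$, and let $S_t$ count those among them whose response is at most $\xi_p$.

**Definition 2** (conditional IDEAL method; Kaplan, 2012). Apply (1) with $k=N_n$ to $\{Y_t:X_t\in C_h,\ 1\le t\le n\}$.

Fix $K\ge1$, $\pi_0\in(0,1]$ and $\gamma\in[0,K]$.

**Assumption A1** (homogeneous Markov process). Given $X_0,Y_0,\dots,Y_{t-1},X_t$, the law of $(Y_t,X_{t+1})$ depends only on the value of $X_t$, and not on $t$. There are subdensities $f_j$ with
$$P(Y_t\in I_j,\ X_{t+1}\in dx'\mid X_t=x)=f_j(x';x)\,dx'.$$

**Assumption A2** (departures from $B$). For all $x,\tilde x\in B$, all $x'$ and all $j$, we have $f_j(x';x)\le Kf_j(x';\tilde x)$.

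**Assumption A3** (arrivals in $B$). For all $x',\tilde x'\in B$, all $x$ and all $j$, we have $f_j(x';x)\le e^{K\|x'-\tilde x'\|}f_j(\tilde x';x)$.

**Assumption A4** (responses near the quantile). For $x\in B$, $P(Y_t\in I\mid X_t=x)\ge\pi_0$. There is a $\sigma$-field $\mathcal H$ that determines the times and positions of the visits up to $n$, which of them are central, and on which side of $I$ the responses at the other visits lie. Given $\mathcal H$, the responses at central visits are independent and have densities on $I$ whose logarithms are $(K/\eta)$-Lipschitz.

**Assumption A5** (bias). For some vector $b$ and all $x\in B$, $|b'x|\le\gamma\|x\|$ and $|F(\xi_p;x)-p-b'x|\le\gamma\|x\|^2$.

**Assumption A6** (bandwidth). Given the process, $h$ is drawn from a law $H_{V_n}$ on $(0,1/2]$. For all $v\ge0$, as measures,
$$\Big(\frac{v+1}{v+2}\Big)^{K}H_v\le H_{v+1}\le\Big(\frac{v+2}{v+1}\Big)^{K}H_v.$$

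*Remark* (scope). The transition law may change with $n$. The process need not return to $B$, and nothing is assumed about the length of its excursions. Any nonrandom bandwidth satisfies A6.

*Remark* (checking A4). Suppose $(Y_t,X_{t+1})$ has a joint density given $X_t\in B$, whose logarithm is $(K/\eta)$-Lipschitz in $y\in I$. Then the second part of A4 holds with the entire path of $X$ included in $\mathcal H$.

## 4 CPE and optimal bandwidth

### 4.1 Order of CPE

There are three sources of error: interpolation, feedback and bias. The first has its iid order.

**Lemma 2.** *Under A1–A4 and A6,*
$$\big|P(\hat Q_a<\xi_p)-E\,T_{N_n}(S_n)\big|\lesssim\pi_0^{-2}E(N_n+1)^{-1}.$$
*The same bound holds for $P(\hat Q_a\le\xi_p)$.*

The main step is the next lemma. It says that $S_n$ may be treated as binomial given $N_n$, although the process has chosen $N_n$.

**Lemma 3.** *Under A1–A3, A5 and A6, there is a nonrandom function $h\mapsto\delta_h$, with $|\delta_h|\lesssim\gamma h^2$ and $|\delta_h|\le\min\{p,1-p\}/2$, such that*
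$$\big|E\,T_{N_n}(S_n)-E\,A_{N_n}(p+\delta_h)\big|\lesssim E\Big[\frac{h^d}{\sqrt{N_n+1}}+h^{d+1}+\min\{1,N_n\delta_h^2\}\Big].$$
*The function $\delta_h$ does not depend on $a$.*

Combining the three lemmas gives the main result.

**Theorem 4.** *Let A1–A6 hold. There is a constant $C$, depending only on $p$, $\alpha$, $d$ and $K$, such that for every $n$ and every initial state the two-sided conditional IDEAL CI satisfies*
$$|\mathrm{CP}-(1-\alpha)|\le C\,E\Big[\frac{\pi_0^{-2}}{N_n+1}+h^2+\min\{1,\gamma^2N_nh^4\}\Big]. \tag{2}$$
*For either one-sided CI, the same bound holds with $\gamma N_n^{1/2}h^2$ in place of $\gamma^2N_nh^4$.*

Since $2h^2\le(N_n+1)^{-1}+(N_n+1)h^4$, the middle term does not change the order. The dynamics away from $B$ enter (2) only through the distribution of $(N_n,h)$.

### 4.2 Feasible bandwidth

The iid bandwidth rate $n^{-1/(2+d)}$ is inappropriate when the process spends only a vanishing fraction of its time near the origin. The natural replacement for $n$ is the observed count $V_n$. Let
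$$h=\min\big\{1/2,\ c_0(1+V_n)^{-\kappa}e^{\sigma\Theta}\big\}, \tag{3}$$
where $c_0>0$, $0<\sigma\le1/(d+5)$, and $\Theta$ is an independent draw from the density $e^{-|\theta|}/2$. The perturbation makes the law of $h$ insensitive to small changes in $V_n$, as in the Laplace mechanism of Dwork et al. (2006).

**Theorem 5.** *Let A1–A5 hold, and use (3) with $\kappa=1/(2+d)$. The two-sided CI satisfies*
$$|\mathrm{CP}-(1-\alpha)|\le C\,E(1+V_n)^{-2/(2+d)}.$$
*If $X_0\in B$ and $\nu_n=1+EV_n$, then*
$$|\mathrm{CP}-(1-\alpha)|\le C\,\nu_n^{-2/(2+d)}.$$
*For one-sided CIs with $\kappa=3/(4+3d)$, both bounds hold with $4/(4+3d)$ in place of $2/(2+d)$. The constant depends only on $p,\alpha,d,K,\pi_0,c_0$ and $\sigma$.*

These are the exponents of Kaplan (2012, Theorem 3) for the uncalibrated interval with bias of order $h^2$, with $\nu_n$ in place of $n$. The user does not need to know how $\nu_n$ grows. The table gives some cases for a fixed process that satisfies the assumptions and starts in $B$. Here the constants may depend on the process.

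| Regressor | Order of $\nu_n$ | Two-sided CPE |
|---|---|---|
| iid, or positive Harris recurrent with stationary mass on $B$ | $n$ | $O(n^{-2/(2+d)})$ |
| Centered random walk with finite variance, $d=1$ | $n^{1/2}$ | $O(n^{-1/3})$ |
| Centered random walk with finite variance, $d=2$ | $\log n$ | $O((\log n)^{-1/2})$ |

The orders of $\nu_n$ follow from the ergodic theorem and the local limit theorem. For a fixed transient process, $\nu_n$ stays bounded, and the bound does not vanish.

**Discussion: time homogeneity**

One might expect a narrow window to remove the effect of feedback by itself. It does not, even when there is no bias.

**Proposition 6.** *Let $d=1$ and fix $p$ and $\alpha$. There are constants $K$ and $\pi_0$ with the following property. For every fixed $h\in(0,1/2]$ and every $\varepsilon>0$, there are an $n$ and a time-inhomogeneous Markov process, satisfying A2–A5 at all times with $\gamma=0$, for which $E(N_n+1)^{-1}\le\varepsilon$ and the two-sided CI has $\mathrm{CP}\le\varepsilon$.*

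**Discussion: comparison with first-order theory**

Unlike Karlsen and Tjøstheim (2001), we impose no tail condition on return times. Unlike Duffy (2020), we do not restrict the regressor to a linear family, and we obtain a rate. Our assumptions do not contain theirs, however. In particular, Duffy allows serially correlated innovations, so his regressor need not be Markov.

## 5 Examples

Appendix F verifies the following claims.

**iid data.** Suppose the density of $X$ is positive and Lipschitz near the origin. Suppose also that the conditional density of $Y$ is bounded below and uniformly Lipschitz in $y$ near $(\xi_p,0)$, and that $F(\xi_p;\cdot)$ is twice continuously differentiable. Then A1–A5 hold for small enough $B$ and $I$.

**Predictive regression.** Let
$$Y_t=g(X_t)+U_t,\qquad X_{t+1}=m(X_t)+\varepsilon_{t+1}, \tag{4}$$
where the pairs $(U_t,\varepsilon_{t+1})$ are iid and $U_t$ has $p$-quantile zero. Suppose their joint log density is Lipschitz, as it is for a Student distribution with any nonsingular scale matrix. Let $g$ be twice continuously differentiable on $B$, and let $m$ be bounded on $B$. Both functions are otherwise arbitrary and measurable. Then A1–A5 hold, and the constants depend on $m$ only through its bound on $B$. For $m(x)=\theta x$, a single constant serves for all $\theta$ in any bounded set, including unit and explosive roots.

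**Gaussian innovations.** Gaussian tails generally violate A2 and A3. If the innovations in (4) are nonsingular Gaussian, $m$ is Lipschitz on $B$, and $h$ is nonrandom, then the bounds of Theorem 4 hold for $n\ge2$ with an extra factor $\log n$. In this statement $\gamma$ and $\pi_0$ are set to one, and the constant also depends on $g$, the innovation law and the Lipschitz constant.

**Quantile autoregression.** Let $d=1$ and $Y_t=X_{t+1}=m(X_t)+\varepsilon_{t+1}$, where the iid innovations have a Lipschitz log density. Suppose $m$ is twice continuously differentiable near $x_0$ and Lipschitz near $\xi_p$. If $\xi_p\ne x_0$, then A1–A5 hold for small enough $B$ and $I$. The case $\xi_p=x_0$ is not covered.

## 6 Conclusion

For time-homogeneous Markov data with locally regular transitions, the conditional IDEAL interval keeps its iid order of accuracy. It needs no long-run variance estimate and no pretest for a unit root. With the bandwidth (3), persistence affects the error bound only through the number of observations near the point of interest.

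The conditioning vector must be the whole Markov state, and it must have a one-step transition density. Latent states and higher-order autoregressions are therefore outside our results. We have also determined only the bandwidth rate, and not its best constant.

## A Lemma 1 proof

Write $P_k(s;v)$ for the binomial probabilities. The claims are immediate for bounded $k$, so let $k$ be large.

(i) The function $\rho\mapsto P(\beta(\rho,k+1-\rho)\le p)$ is decreasing. At an integer $j$ it equals $P(\mathrm{Bin}(k,p)\ge j)$. Thus $a$ lies between the binomial tails at $c_k$ and $c_k+1$, and the Berry–Esseen theorem gives (i).

(ii) The number $A_k(p)$ is the linear interpolation of this function between $c_k$ and $c_k+1$, evaluated at $\rho_k$. The beta laws form an exponential family in $\rho$, with sufficient statistic $\log\{\beta/(1-\beta)\}$. In such a family, the second derivative of any probability is bounded in absolute value by the variance of that statistic. Here the variance is the sum of the trigamma function at $\rho$ and at $k+1-\rho$, which is $O(1/k)$ on $[c_k,c_k+1]$.

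(iii) We have $|A_k''(v)|\le\sum_s|\partial_v^2P_k(s;v)|\le2k/[v(1-v)]$, and
$$A_k'(p)=k\big[(1-\epsilon_k)P_{k-1}(c_k-1;p)+\epsilon_kP_{k-1}(c_k;p)\big].$$
By the local limit theorem, $P_k(s;p)$ differs from the matching normal density by $O(1/k)$, uniformly in $s$ (Petrov, 1975, Ch. VII). With (i), this gives $A_k'(p)=\phi(z_{1-a})\sqrt{k/[p(1-p)]}+O(1)$. Apply Taylor's theorem.

(iv) Write $A_{k+1}(v)-A_k(v)=\sum_sP_k(s;v)\Delta_v(s)$, where
$$\Delta_v(s)=vT_{k+1}(s+1)+(1-v)T_{k+1}(s)-T_k(s).$$
By (i), $\Delta_v(s)=0$ unless $|s-c_k|\le C$. Also $|\Delta_v|\le1$ and $|\Delta_{p+\delta}-\Delta_p|\le|\delta|$. On this range of $s$, the ratio $r(s)=P_k(s;p+\delta)/P_k(s;p)$ is bounded, and $r(s+1)/r(s)=1+O(|\delta|)$. Therefore
$$A_{k+1}(p+\delta)-A_k(p+\delta)=r(c_k)\{A_{k+1}(p)-A_k(p)\}+O(|\delta|k^{-1/2}).$$
Both terms are $O(1/k)$, by (ii) and $k\delta^2\le1$. ∎

## B Splitting and counting visits

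In this section $h$ is fixed. Put $\Lambda_t=1+h^dV_t$ and $D_t=1\{Y_t\le\xi_p\}$. Let $M_t$ be the index $j$ for which $Y_t\in I_j$. We work with the process $(X_t,M_t)$, which determines the signs $D_t$.

**Splitting**

Given the past and the event $X_t\in B$, let $q_t$ be the density of $X_t$ relative to the uniform law on $B$. It is proportional to $f_{M_{t-1}}(\cdot\,;X_{t-1})$. By A3 it is $C$-Lipschitz and takes values in $[e^{-2K},e^{2K}]$. Put $c_*=e^{-2K}/2$.

At each visit, toss a coin $Z_t$ with success probability
$$c_*/q_t(X_t)\in[2c_*^2,\,1/2], \tag{5}$$
independently given the path. Set $Z_t=0$ at other times. Given the past and $X_t\in B$, the subdensity of $X_t$ is $c_*$ on $\{Z_t=1\}$ and $q_t-c_*$ on $\{Z_t=0\}$. Thus, whenever $Z_t=1$, the process restarts from the uniform law on $B$, independently of its past.

Let $\tau_1<\tau_2<\cdots$ be these regeneration times, and let $J_t\le V_t$ count those up to time $t$. By A1, the process can be built by concatenating an initial piece and independent copies of a *block* $\omega$. A block is the process started at time 0 from the uniform law on $B$ and run until just before its next regeneration. Within a block, we count time 0 as a visit. The length $L_\omega$ may be infinite, in which case later blocks are never reached.

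Let $V_\omega$ and $N_\omega$ be the numbers of visits of $\omega$ to $B$ and to $C_h$. By (5),
$$P(V_\omega\ge r\mid\text{path})\le(1-2c_*^2)^{r-1}. \tag{6}$$

**Positions within $B$**

Let $\mathcal G$ be generated by all $M_t$, all $Z_t$, the times of the visits, and the values of $X_t$ at all other times. It leaves only the positions of the visits unknown.

Given $\mathcal G$ and all other positions, the density of the position $x$ at a visit $t$ is proportional to
$$f_{M_{t-1}}(x;X_{t-1})\,f_{M_t}(X_{t+1};x)$$
times the probabilities of the observed coins at $t$ and $t+1$. By A2, A3 and (5), each factor varies by a bounded ratio over $B$. Under this conditioning, therefore,
$$P(X_t\in C_h\mid\cdots)\asymp h^d,\qquad P(X_t\notin C_h\mid\cdots)\ge c. \tag{7}$$
The same holds within a block, where $V_\omega$ and $L_\omega$ are measurable with respect to the corresponding $\mathcal G$. Together with (6), this gives
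$$E[N_\omega\mid\mathcal G]\lesssim h^dV_\omega,\qquad P(N_\omega\ge2)\lesssim h^{2d},\qquad E[N_\omega^2;N_\omega\ge3]\lesssim h^{3d}. \tag{8}$$

Put $W_t=(S_t,N_t-S_t)\in\mathbb N^2$, where $\mathbb N$ includes zero.

**Lemma 7.** *Let A1–A3 hold.*

*(i) Consider a $\mathcal G$-measurable set of $v$ visits, of which $N'$ lie in $C_h$. Then $E[N'\mid\mathcal G]\lesssim h^dv$. For $0<\theta\le2$, also $E[(N'+1)^{-\theta}\mid\mathcal G]\asymp(1+h^dv)^{-\theta}$.*

*(ii) Suppose $\Gamma\subset\mathbb N^2$ meets every horizontal and vertical line in $O(1)$ points. Then, uniformly over $w_0\in\mathbb N^2$,*
$$E\big[(N_t+1)^{-1}1\{W_t+w_0\in\Gamma\}\mid\mathcal G\big]\lesssim\Lambda_t^{-3/2}.$$

*Proof.* The bound on the mean follows from (7). Jensen's inequality then gives the lower bound in (i).

Choose, as a function of $\mathcal G$, at least $v/4$ of the visits that share the same sign and the same parity of time. Condition on $\mathcal G$ and on all other positions. No two chosen times are adjacent, so the chosen positions are independent by the Markov property. By (7), the number $N''\le N'$ of them in $C_h$ is a sum of independent Bernoulli variables, with mean and variance of order $h^dv$.

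By Chernoff's bound, $N''$ is at least half its mean, except with probability $e^{-ch^dv}$. This proves the upper bound in (i).

For (ii), use all visits up to time $t$. Fourier inversion shows that each value of $N''$ has probability $O(\Lambda_t^{-1/2})$. As $N''$ varies, $W_t$ moves along one horizontal or vertical line. Hence only $O(1)$ values of $N''$ put $W_t+w_0$ in $\Gamma$. Combine this with the same Chernoff bound. ∎

**Lemma 8.** *Let A1 and A2 hold.*

*(i) If $X_0\in B$, then $P(1+V_n\le v)\le2Kv/\nu_n$ for all $v>0$.*

*(ii) Let $V_n^c$ count the central visits up to $n$. Under A4, for every initial state,*
$$P(V_n^c<\pi_0V_n/2)\lesssim\pi_0^{-2}E(1+V_n)^{-1}.$$

*Proof.* Start the process at a point of $B$, and let $\tilde V\ge1$ count the times in $\{0,\dots,n'-1\}$ at which it is in $B$. Let $\ell_j$ be the gap between its $j$th and $(j+1)$th times in $B$, truncated at $n'$. Then
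$$n'\le\sum_{j\le\tilde V}\ell_j\le2n'. \tag{9}$$
Put $\mu=\inf_{x\in B}E_x\ell_1$. By A2, given the process up to its $j$th arrival, the mean of $\ell_j$ is between $\mu$ and $K\mu$. The upper bound in (9) gives $\mu/n'\le2/E\tilde V$. The lower bound and Markov's inequality give $P(\tilde V\le v)\le Kv\mu/n'$. Taking $n'=n+1$ proves (i).

Let $\iota_j$ indicate that the $j$th response is in $I$. Its conditional exponential moment satisfies $E[e^{-\iota_j}\mid\cdots]\le1-(1-e^{-1})\pi_0\le e^{-0.6\pi_0}$. By (9) and successive conditioning,
$$
\begin{aligned}
P\Big(\tilde V=v,\ \sum_{i\le v}\iota_i<\frac{\pi_0v}2\Big)
&\le\frac{e^{\pi_0v/2}}{n'}\sum_{j\le v}E\Big[1\{\tilde V\ge v\}\,\ell_j\prod_{i\le v,\,i\ne j}e^{-\iota_i}\Big]\\
&\lesssim\frac\mu{n'}\,v\,e^{-\pi_0v/10}.
\end{aligned}
$$
The sum over $v$ is $O(\pi_0^{-2}/E\tilde V)$, and $1/E\tilde V\le E(1/\tilde V)$. For (ii), apply this conditionally on the time and position of the first visit. The event in (ii) is empty when $V_n=0$. ∎

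## C Lemma 2 proof

Condition on $\mathcal H$ and $h$. Since $V_n$ is $\mathcal H$-measurable, conditioning on $h$ does not change the laws in A4. Write $k=N_n$ and $\epsilon=\epsilon_k$, and let $N^c$ count the central visits in $C_h$. We show that the conditional error is $O((N^c+1)^{-1})$. We may assume that $N^c$ is large, so that (1) is defined. We may also assume $\epsilon>0$, since otherwise the error is zero.

Rescale $I$ to $[-1,1]$, so that $\xi_p=0$. The central responses are independent, and their densities $g_i$ are Lipschitz and bounded above and below. An error arises only on $\{S_n=c_k\}$.

Let $\zeta$ be the smallest $z$ for which $[-\epsilon z,(1-\epsilon)z]$ contains a response from the effective sample. For $z\le1/2$, we have $P(\zeta>z)\le(1-cz)^{N^c}$. Hence both $P(\zeta>1/2)$ and $E[\zeta;\zeta\le1/2]$ are $O(1/N^c)$. On $\{S_n=c_k,\ \zeta\le1/2\}$, the endpoint (1) is almost surely nonzero. It is negative exactly when the first response reached by these intervals is positive.

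Condition further on $\zeta=z\le1/2$ and on the index $i$ of that response. It is positive with probability
$$\theta=\frac{(1-\epsilon)g_i((1-\epsilon)z)}{(1-\epsilon)g_i((1-\epsilon)z)+\epsilon g_i(-\epsilon z)}=1-\epsilon+O(z).$$
The other central responses remain independent, of it and of each other. Each is negative with probability in $[c,1-c]$. Let $S'$ count the negative responses other than the $i$th. The conditional error is
$$
\begin{aligned}
&\theta P(S'=c_k)-(1-\epsilon)\big\{\theta P(S'=c_k)+(1-\theta)P(S'=c_k-1)\big\}\\
&\qquad=\epsilon(1-\epsilon)\big\{P(S'=c_k)-P(S'=c_k-1)\big\}+O(z).
\end{aligned}
$$
By Fourier inversion, the last difference is at most $C\int|u|e^{-c(N^c-1)u^2}du\lesssim1/N^c$ in absolute value. This proves the conditional bound.

Finally, Lemmas 7(i) and 8(ii) give
$$E\frac1{N^c+1}\lesssim E\frac1{1+h^dV_n^c}\le\frac2{\pi_0}E\Lambda_n^{-1}+P\Big(V_n^c<\frac{\pi_0V_n}2\Big)\lesssim\pi_0^{-2}E\frac1{N_n+1}.$$
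Lemma 7 applies conditionally on $h$ because $V_n$ is $\mathcal G$-measurable. ∎

## D Lemma 3 proof

**Step 1: fixing the bandwidth**

By A6, the derivative $\psi_h(v)=(dH_v/dH_0)(h)$ exists. For $H_0$-almost every $h$, the function $\psi=\psi_h$ satisfies, for all integers $v,r\ge0$,
$$(1+r)^{-K}\le\frac{\psi(v+r)}{\psi(v)}\le(1+r)^K,\qquad|\psi(v+r)-\psi(v)|\lesssim(1+r)^{K+1}\frac{\psi(v)}{v+1}. \tag{10}$$
It suffices to prove the lemma for fixed $h$, with the weight $\psi(V_n)$ inside all expectations, and then integrate against $H_0$. If $h$ exceeds a small constant, take $\delta_h=0$. The term $h^{d+1}$ then makes the claim trivial. From now on, $h$ is fixed and small.

Let $D_{\omega,1},\dots,D_{\omega,N_\omega}$ be the signs at the visits of a block to $C_h$, in time order. Define
$$\bar p=\frac{E\sum_iD_{\omega,i}}{EN_\omega},\qquad\bar q=1-\bar p,\qquad\delta=\delta_h=\bar p-p.$$
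Given the past, the position at any visit within a block has density on $B$ proportional either to $1$ or to $q_t-c_*$. Both are Lipschitz and bounded below. The linear term in A5 integrates to zero against a constant density on $C_h$. So the conditional mean of $F(\xi_p;X_t)-p$ at a visit to $C_h$ is $O(\gamma h^2)$. Summing over the block gives $|\delta|\lesssim\gamma h^2$.

Put
$$A_k=A_k(\bar p),\qquad\chi_k=(1-k\delta^2)_+,\qquad\Upsilon_t=\psi(V_t)(\Lambda_t^{-1/2}+h).$$
We will prove
$$\big|E\big[\psi(V_n)\chi_{N_n}\{T_{N_n}(S_n)-A_{N_n}\}\big]\big|\lesssim h^dE\Upsilon_n. \tag{11}$$
This implies the lemma, by Lemma 7(i) and $1-\chi_k=\min\{1,k\delta^2\}$.

**Step 2: the Stein equation**

For $w=(s,f)\in\mathbb N^2$, let $|w|=s+f$ and $\mathcal L_v(w)=(v/\bar p)^s((1-v)/\bar q)^f$. Define
$$R^+(w)=\frac1{\bar p\bar q}\int_0^{\bar p}\mathcal L_v(w)\,dv,\qquad R^-(w)=\frac1{\bar p\bar q}\int_{\bar p}^1\mathcal L_v(w)\,dv.$$
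With $k=|w|+1$, put
$$G(w)=\chi_k\min\{A_kR^-(w),\ (1-A_k)R^+(w)\}.$$

Let $S\sim\mathrm{Bin}(k,\bar p)$. By the beta–binomial identity, multiplying $R^+(w)$ and $R^-(w)$ by $k\bar p\bar qP_{k-1}(s;\bar p)$ gives $P(S>s)$ and $P(S\le s)$, respectively. Also $E[T_k(S);S>s]=\min\{A_k,P(S>s)\}$. Hence
$$k\bar p\bar q\,P_{k-1}(s;\bar p)\,G(w)=\chi_k\sum_{j>s}P_k(j;\bar p)\{T_k(j)-A_k\}.$$
The minimum defining $G$ is attained by its first entry for $s<c_k$ and by its second for $s\ge c_k$. Taking differences in $s$ gives
$$\chi_k\{T_k(s)-A_k\}=\bar q\,s\,G(s-1,k-s)-\bar p\,(k-s)\,G(s,k-s-1),$$
where terms with a zero coefficient are omitted. With $e(D)=(D,1-D)$, this reads
$$\chi_{N_n}\{T_{N_n}(S_n)-A_{N_n}\}=\sum_{t=1}^n1\{X_t\in C_h\}(D_t-\bar p)\,G(W_n-e(D_t)). \tag{12}$$

Define
$$\mathcal AG(w)=\bar pG(w+e(1))+\bar qG(w+e(0))-G(w),\qquad\nabla G(w)=G(w+e(1))-G(w+e(0)),$$
so that
$$G(w+e(D))-G(w)=\mathcal AG(w)+(D-\bar p)\nabla G(w). \tag{13}$$
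Let $\Gamma=\{(s,f):|s-\rho_{s+f+1}|\le C\}$, with $C$ large. By Lemma 1(i) and $0<p<1$, it meets every horizontal and vertical line in $O(1)$ points. We claim that, with $k=|w|+1$,
$$|G(w)|\lesssim k^{-1/2},\qquad|G(w+e(D))-G(w)|\lesssim k^{-1},\qquad|\mathcal AG(w)|\lesssim k^{-3/2}+k^{-1}1\{w\in\Gamma\}. \tag{14}$$

All three quantities vanish if $k\delta^2\ge1$, and bounded $k$ is trivial. Otherwise $c_k=k\bar p+O(\sqrt k)$. Suppose $s\ge c_k-O(1)$, and put $j=|w|$ and $\hat p=s/j$. For $v\le\bar p$,
$$\mathcal L_v(w)\lesssim e^{-j(v-\bar p)^2}. \tag{15}$$
To see this, let $\mathrm{KL}$ denote the Bernoulli relative entropy. If $\hat p\ge\bar p$, then $\mathcal L_v\le e^{-j\mathrm{KL}(\bar p,v)}$, and Pinsker's inequality gives (15). If $\hat p<\bar p$, then $j(\hat p-\bar p)^2=O(1)$, and (15) follows from
$$\log\mathcal L_v=j\,\mathrm{KL}(\hat p,\bar p)-j\,\mathrm{KL}(\hat p,v)\le C-2j(v-\hat p)^2.$$

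By (15), $R^+(w)\lesssim k^{-1/2}$. Adding $e(D)$ to $w$ multiplies the integrand by $1+O(|v-\bar p|)$, so it changes $R^+$ by $O(1/k)$. The same bounds hold for $R^-$ when $s\le c_k+O(1)$. The coefficients $\chi_k$ and $A_k$ change by $O(1/k)$ when $k$ increases by one, by $\delta^2<1/k$ and Lemma 1(iv).

On $\Gamma$, these bounds apply to both entries of the minimum. Off $\Gamma$, the same entry is active at $w$ and at both of its successors, and the bounds apply to that entry. This proves the first two parts of (14), and the third on $\Gamma$. The third holds off $\Gamma$ because $\mathcal A\mathcal L_v=0$, so that $\mathcal AR^\pm=0$.

Put $\Omega(w)=|\mathcal AG(w)|+h/(|w|+1)$. By (14) and Lemma 7, uniformly over $w_0\in\mathbb N^2$,
$$h^dV_t\,E[\Omega(W_t+w_0)\mid\mathcal G]\lesssim\Lambda_t^{-1/2}+h. \tag{16}$$

**Step 3: deleting a block**

Multiply (12) by $\psi(V_n)$ and take expectations. Call the block $[\tau_i,\tau_{i+1})$ *internal* if $\tau_{i+1}\le n$.

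First consider the visits up to $n$ that lie outside the internal blocks. They form a $\mathcal G$-measurable set. For each such visit, apply (7) to its position and Lemma 7(i) to the other visits. By (14), its term contributes at most $Ch^d\psi(V_n)\Lambda_n^{-1/2}$ given $\mathcal G$. These visits come before the first regeneration, or at or after the last one. By (5), their expected number given the path is $O(1)$. Their total contribution is therefore $O(h^dE\Upsilon_n)$.

For a block $\omega$, let $W_\omega=\sum_ie(D_{\omega,i})$ and
$$\Psi_\omega(w)=\sum_{i=1}^{N_\omega}(D_{\omega,i}-\bar p)\,G\big(w+W_\omega-e(D_{\omega,i})\big).$$
By (14), $|\Psi_\omega(w)|\lesssim N_\omega(|w|+1)^{-1/2}$. Define
$$\Phi_\omega(t)=J_t\,\psi(V_t+V_\omega)\,\Psi_\omega(W_t)\quad\text{for }t\ge1,\qquad\Phi_\omega(t)=0\quad\text{for }-\infty\le t\le0.$$

Delete the $i$th block $\omega$ from the sequence of blocks, and close the gap. The resulting process has the original law and is independent of $\omega$. The block was internal exactly when $\tau_i\le n-L_\omega$ in the new process. In that case, the original counts at time $n$ equal the counts of $\omega$ plus the new counts at time $n-L_\omega$. Summing over $i$ shows that the internal blocks contribute exactly
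$$E\,\Phi_\omega(n-L_\omega), \tag{17}$$
where $\omega$ is now a block independent of the process. We bound $E\Phi_\omega(n)$ first, and then its difference from (17).

**Step 4: the fixed horizon**

For fixed $w$, subtract $G(w)\sum_i(D_{\omega,i}-\bar p)$ from $\Psi_\omega(w)$. This term has mean zero by the definition of $\bar p$. The remainder vanishes when $N_\omega\le1$. When $N_\omega=2$, by (13) it equals
$$(D_{\omega,1}+D_{\omega,2}-2\bar p)\,\mathcal AG(w)+2(D_{\omega,1}-\bar p)(D_{\omega,2}-\bar p)\,\nabla G(w). \tag{18}$$
When $N_\omega\ge3$, both the remainder and (18) are $O(N_\omega^2/(|w|+1))$.

Condition on the block up to and including its position at the second visit to $C_h$. By A5, the conditional mean of $D_{\omega,2}-\bar p$ is $O(h)$. Take the expectation of (18) on $\{N_\omega\ge2\}$, and use (8), (14) and $h^d\le h$. This gives
$$|E\Psi_\omega(w)|\lesssim h^{2d}\Omega(w).$$
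Since $J_n\le V_n$, (16) now yields
$$\big|E[J_n\psi(V_n)\Psi_\omega(W_n)]\big|\lesssim h^dE\Upsilon_n.$$
By (10), replacing $\psi(V_n)$ with $\psi(V_n+V_\omega)$ changes this expectation by at most
$$C\,E\big[N_\omega(1+V_\omega)^{K+1}\big]\,E\big[\psi(V_n)(N_n+1)^{-1/2}\big].$$
This is also $O(h^dE\Upsilon_n)$, by (6), (8) and Lemma 7(i). Thus $|E\Phi_\omega(n)|\lesssim h^dE\Upsilon_n$.

**Step 5: moving the horizon**

Fix $\omega$. The increment $\Phi_\omega(t)-\Phi_\omega(t-1)$ is the sum of
$$\big[J_t\psi(V_t+V_\omega)-J_{t-1}\psi(V_{t-1}+V_\omega)\big]\Psi_\omega(W_t) \tag{19}$$
and
$$J_{t-1}\psi(V_{t-1}+V_\omega)\big[\Psi_\omega(W_t)-\Psi_\omega(W_{t-1})\big]. \tag{20}$$

The term (19) vanishes unless $X_t\in B$. In that case, by (10), its absolute value is at most
$$CN_\omega(1+V_\omega)^K\psi(V_t)(N_t+1)^{-1/2}.$$
The bracket in (20) vanishes unless $X_t\in C_h$. Given the past and such a position, $D_t$ has mean $\bar p+O(h)$. By (13) and (14), the conditional mean of the bracket is then at most
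$$C\sum_i\Omega\big(W_{t-1}+W_\omega-e(D_{\omega,i})\big)$$
in absolute value. By A3, $P(X_t\in C_h\mid\text{past})\lesssim h^dP(X_t\in B\mid\text{past})$. After this substitution, condition on $\mathcal G$, and apply Lemma 7(i) to (19) and (16) to (20). We obtain
$$\big|E[\Phi_\omega(t)-\Phi_\omega(t-1)\mid\omega]\big|\lesssim N_\omega(1+V_\omega)^K\,E[1\{X_t\in B\}\Upsilon_t].$$
Summing over $n-L_\omega<t\le n$ gives
$$|E\Phi_\omega(n)-E\Phi_\omega(n-L_\omega)|\lesssim\sum_{t=1}^nE\big[N_\omega(1+V_\omega)^K;\,L_\omega>n-t\big]\,E[1\{X_t\in B\}\Upsilon_t]. \tag{21}$$

It remains to bound this sum without any information on $L_\omega$. If $V_\omega=r$ and $L_\omega>j$, then the path that generates $\omega$ has fewer than $r$ visits at times $1,\dots,j$. By A2, the probability of that event from a uniform start is at most $K$ times its probability from any $x\in B$. So (8) and (6) give, for every $x\in B$,
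$$E\big[N_\omega(1+V_\omega)^K;\,L_\omega>j\big]\lesssim h^d\sum_{r\ge1}(1+r)^{K+1}(1-2c_*^2)^{r-1}P_x(V_j<r).$$
Use this in (21) with $x=X_t$ and $j=n-t$. By the homogeneous Markov property,
$$\sum_{t=1}^nE\big[1\{X_t\in B\}\Upsilon_tP_{X_t}(V_{n-t}<r)\big]=E\sum_{t=1}^n1\{X_t\in B,\ V_n-V_t<r\}\Upsilon_t.$$
The last sum runs over the final $r$ visits only. At each of them, $\Upsilon_t\le(1+r)^{K+1}\Upsilon_n$, by (10) and $\Lambda_n\le(1+r)\Lambda_t$. Hence (21) is at most
$$Ch^dE\Upsilon_n\sum_{r\ge1}(1+r)^{2K+3}(1-2c_*^2)^{r-1}\lesssim h^dE\Upsilon_n.$$
Together with Steps 3 and 4, this proves (11). ∎

## E Proofs of Theorems 4 and 5 and Proposition 6

**Theorem 4**

By Lemmas 2 and 3, and $2h^d(N_n+1)^{-1/2}\le h^2+(N_n+1)^{-1}$, both $P(\hat Q_a<\xi_p)$ and $P(\hat Q_a\le\xi_p)$ equal $EA_{N_n}(p+\delta_h)$ up to the right side of (2). To the same accuracy, the two-sided CP is the difference between these quantities at $a=1-\alpha/2$ and at $a=\alpha/2$.

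By Lemma 1(ii) and (iii), the difference between the two values of $A_k(p+\delta)$ is
$$1-\alpha+O\big((k+1)^{-1}+|\delta|+k\delta^2\big),$$
because the linear terms cancel. The difference is bounded, so $k\delta^2$ may be replaced by $\min\{1,k\delta^2\}$. Since $|\delta_h|\lesssim\gamma h^2$, this proves (2). For a one-sided CI, the linear term remains and contributes $O(\min\{1,\sqrt k|\delta|\})$. ∎

**Theorem 5**

When $V_n$ increases from $v$ to $v+1$, the logarithm of the untruncated bandwidth shifts by $\kappa\log\{(v+2)/(v+1)\}$. Its density changes by a factor of at most $\{(v+2)/(v+1)\}^{\kappa/\sigma}$. Truncation preserves this inequality between measures. So A6 holds after enlarging $K$.

Lemma 7(i) gives
$$E[(N_n+1)^{-1}\mid V_n,h]\lesssim h^{-d}(1+V_n)^{-1},\qquad E[N_n\mid V_n,h]\lesssim h^dV_n.$$
Also $Ee^{(d+4)\sigma|\Theta|}<\infty$. Write $v=1+V_n$. Given $V_n$, the integrand of (2) has mean
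$$O\big(v^{\kappa d-1}+v^{-2\kappa}+v^{1-\kappa(d+4)}\big),$$
which is $O(v^{-2/(2+d)})$ at $\kappa=1/(2+d)$. In the one-sided case, the last term is replaced by its square root. The choice $\kappa=3/(4+3d)$ then gives $O(v^{-4/(4+3d)})$.

Finally, let $X_0\in B$. For either exponent $\theta\in(0,1)$, Lemma 8(i) gives
$$E(1+V_n)^{-\theta}\le\int_0^\infty\theta u^{-\theta-1}\min\{1,2Ku/\nu_n\}\,du\lesssim\nu_n^{-\theta}.\qquad∎$$

**Proposition 6**

The construction stores past outcomes in the calendar time. Let $Y_t$ be normal with unit variance and $p$-quantile zero, independent of $X_t$ and the past. Take $\eta=1$. Let $E_t\in\{0,1,2\}$ record whether $Y_t$ is below, in, or above $I$. The variables $\zeta_t=P(Y_t\le0\mid E_t)-p$ are iid, centered and nondegenerate.

Fix a large integer $j_0$. Visits occur at times $t_1=1$ and $t_{j+1}=3t_j+E_{t_j}$, at independent uniform positions in $B$. They end at the first $j\ge j_0$ for which
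$$\sum_{i\le j}\zeta_{t_i}\ge j_0\sqrt j.$$
Call this index $V^*$. Between visits, $X_t$ is uniform on $[t_{j+1},t_{j+1}+1)$. After the last visit, it is uniform on $[-3,-2]$. Pairs $(t,x)$ that cannot occur are also sent to the uniform law on $[-3,-2]$.

The ternary digits of $t_j$ list the values of $E$ at all earlier visits. Between visits, the state gives the time of the next one. The process is therefore Markov with time-dependent transitions. Each transition is the same from all points of $B$ and has constant subdensities on $B$, so A2 and A3 hold. Assumption A4 holds with $\mathcal H$ generated by all $X_t$ and $E_t$, and A5 holds with $\gamma=0$.

By the law of the iterated logarithm, $V^*<\infty$ almost surely. Choose $n$ so that $V_n=V^*$ with probability at least $1-1/j_0$. Let $N$ and $S$ be the counts over all $V^*$ visits. Given the $E_t$, we have $N\sim\mathrm{Bin}(V^*,h)$, and $S-pN$ has mean at least $hj_0\sqrt{V^*}$ and variance at most $hV^*$. As $j_0\to\infty$, both $N$ and $(S-pN)/\sqrt N$ therefore tend to infinity in probability. By Lemma 1(i), the whole interval lies below $\xi_p$ with probability tending to one. ∎

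## F Verification of the examples

**iid data.** Here $f_j(x';x)=P(Y\in I_j\mid X=x)f_X(x')$. For small $B$ and $\eta$, the first factor is bounded below on $B$, which gives A2. The second factor has a Lipschitz logarithm on $B$, which gives A3. Assumption A4 follows by conditioning on the regressors, and A5 follows from Taylor's theorem.

**Predictive regression.** If $f$ is the innovation density, the transition density is $f(y-g(x),x'-m(x))$. Since $\log f$ is Lipschitz, the inequalities in A2 and A3 hold pointwise in $y$, and hence after integration over $I_j$. Assumption A4 follows from the remark in §3 and the positivity of $f$. The density of $U_t$ also has a Lipschitz logarithm, so it is bounded and Lipschitz. Since $F(\xi_p;x)=P(U_t\le g(0)-g(x))$, A5 follows.

**Gaussian innovations.** In standardized coordinates, the log density is $-r^2/2$ plus a constant, where $r$ is the Euclidean norm. Continue this function of $r$ linearly beyond $\lambda=C\sqrt{\log n}$. Normalize the resulting density, and shift $U_t$ so that its $p$-quantile is again zero. For large $C$, the innovation law changes by $O(n^{-3})$ in total variation. So CP changes by $O(n^{-2})$, which is absorbed by $E(N_n+1)^{-1}$.

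The new log density is $O(\lambda)$-Lipschitz. Multiply $X_t$ by $\lambda$ and take $\eta=1/\lambda$. Then A1–A5 hold with $K=O(1)$, $\pi_0\ge c/\lambda$ and $\gamma=O(1/\lambda)$, and the bandwidth becomes $\lambda h$. If $\lambda h>1/2$, the claimed bound is trivial. Otherwise Theorem 4 applies, and each of its terms grows by a factor of at most $O(\lambda^2)$.

**Quantile autoregression.** Choose $B$ and $I$ disjoint. Then $f_j(x';x)=1\{x'\in I_j\}f(x'-m(x))$, and $B$ lies within a single $I_j$. This gives A2 and A3. Assumption A5 and the lower bound in A4 follow as for predictive regression.

Let $\mathcal H$ reveal the path except for the values $X_{t+1}\in I$ that follow central visits $t\le n$. No two hidden values are adjacent, because $B$ and $I$ are disjoint. Given $\mathcal H$, they are therefore independent, with densities on $I$ proportional to
$$f(y-m(X_t))\,f(X_{t+2}-m(y)).$$
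The logarithms of these densities are uniformly Lipschitz, which proves A4. ∎
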